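\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hspace*{\fill}~\mbox{\rule[0pt]{1.3ex}{1.3ex}}\medskip}
\def\dbf{{\bf d}}
\def\gbf{{\bf g}}
\def\nbf{{\bf n}}
\def\Zbf{{\bf Z}}
\def\Acal{{\cal A}}
\def\Bcal{{\cal B}}
\def\Ccal{{\cal C}}
\def\Gcal{{\cal G}}

\begin{document}
\baselineskip 16pt

\title{Optical Queues With a Limited Number of Recirculations:
A Simple Proof That Optimal Constructions Are Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optical packets can be buffered by sending them through crossbar switches and
fiber delay lines, but signal degradation limits the number of passes that a
packet can make. We consider the known self-routing constructions of linear
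compressors, linear decompressors, and 2-to-1 FIFO multiplexers with $M$ fibers,
when each packet may use at most $k$ fibers and $1\le k\le M-1$. Cheng, Chang,
Yang, Chao, Lee, and Lien proved that, within these constructions, any sequence
of fiber delays that maximizes the effective maximum delay or buffer size is
generated by a greedy rule. Their argument uses eight lemmas, and its longest
part shows that an optimal sequence is nondecreasing.

We give a short, self-contained proof of the same theorem in which that part is
not needed. We follow the maximum representable integers for two consecutive
recirculation limits as the fibers are added one at a time. For a greedy
sequence, this pair obeys a linear recursion. For any admissible sequence,
sorted or not, a recursion of the same form is an upper bound, and the theorem
follows from the case of equality. The known explicit formulas for the greedy
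sequences are obtained along the way.
\end{abstract}

\begin{IEEEkeywords}
Fiber delay lines, FIFO multiplexers, greedy constructions, linear compressors,
maximum representable integer, optical queues.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A packet switch needs buffers to hold packets that contend for the same link.
If the packets are to remain in optical form, a standard solution is to let them
travel through a network of crossbar Switches and fiber Delay Lines (SDL) until
they are due to depart. SDL constructions are known for many queueing
disciplines, among them FIFO multiplexers \cite{CT96}, \cite{CCLC06}, FIFO queues
\cite{CCL06}, priority queues \cite{SA06}, \cite{TWNYL19}, and linear compressors
and decompressors \cite{CCCL09}. Each pass through a switch and a fiber costs
power and adds noise, so a practical design has to bound the number of
recirculations of every packet.

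The constructions studied here have $M$ fibers with positive integer delays
$\dbf_1^M=(d_1,\ldots,d_M)$. A packet that must be delayed by $t$ time slots is
routed by the \emph{$\Ccal$-transform} of $t$ \cite{CCLC06}. This is the binary
sequence whose entries are computed in the order $m=M,M-1,\ldots,1$ by
\begin{equation}\label{eq:C}
I_m(t;\dbf_1^M)=
\begin{cases}
1, & \text{if } t-\sum_{j=m+1}^{M}I_j(t;\dbf_1^M)d_j\ge d_m,\\
0, & \text{otherwise}.
\end{cases}
\end{equation}
The packet visits fiber $m$ exactly when $I_m(t;\dbf_1^M)=1$. Write $D_0=0$ and
$D_m=d_1+\cdots+d_m$, and let
\begin{align*}
\Acal_M&=\{\dbf_1^M\in(\Zbf^+)^M:\ d_m\le D_{m-1}+1 \text{ for } 1\le m\le M\},\\
\Bcal_M&=\{\dbf_1^M\in(\Zbf^+)^M:\ d_1=1 \text{ and } d_m\le d_{m+1}\le 2d_m
\text{ for } 1\le m\le M-1\}.
\end{align*}
Every sequence in $\Acal_M$ has $d_1=1$. Also $\Bcal_M\subseteq\Acal_M$, because
$d_m\le D_{m-1}+1$ implies $2d_m\le D_m+1$. With this routing, a cascade of
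switches and fibers realizes a linear compressor with maximum delay $D_M$
precisely for $\dbf_1^M\in\Acal_M$, and its mirror image realizes a linear
decompressor \cite{CCCL09}. A single switch with $M$ feedback fibers realizes a
2-to-1 FIFO multiplexer with buffer size $D_M$ precisely for
$\dbf_1^M\in\Bcal_M$ \cite{CCLC06}. These facts motivate the problem, but our
proofs do not use them.

When no packet may visit more than $k$ fibers, the effective maximum delay or
buffer size is the \emph{maximum representable integer} \cite{PartI}
\begin{equation}\label{eq:B}
B(\dbf_1^M;k)=\max\Big\{0\le t'\le D_M:\ \sum_{m=1}^{M}I_m(t;\dbf_1^M)\le k
\text{ for } t=0,1,\ldots,t'\Big\},
\end{equation}
which is $0$ if $M=0$ or $k=0$. A sequence is \emph{optimal over} $\Acal_M$
(resp., $\Bcal_M$) if it maximizes $B(\,\cdot\,;k)$ on that set. The limit has no
effect when $k\ge M$, so we assume $1\le k\le M-1$ throughout.

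Multiplexers with limited recirculations and with delays that are powers of two
were constructed in \cite{Cheng08}. Cheng, Chang, Yang, Chao, Lee, and Lien
\cite{PartI} introduced a class $\Gcal_{M,k}$ of \emph{greedy} sequences and
proved that it contains every sequence that is optimal over $\Acal_M$ or over
$\Bcal_M$ \cite[Theorem~8 and Corollary~9]{PartI}. Building on this, Huang and
Cheng \cite{PartII} showed that at most two sequences are optimal. The proof in
\cite{PartI} rests on eight lemmas. It bounds each delay of an optimal sequence
by the corresponding delay of a greedy sequence, and for this it must first show
that an optimal sequence is nondecreasing. That step is a long exchange argument
with four subcases and nested inductions \cite[Appendix~H]{PartI}. We know of no
simpler published proof. (The work \cite{PartI} also has a conference version
\cite{INFOCOM08} and a journal version \cite{Journal17}, which we have not been
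able to consult. All comparisons and statement numbers refer to \cite{PartI}.)

In this paper, we prove the same theorem without first sorting the delays. The
new idea is to compare, in place of the delays, a \emph{pair of maximum
representable integers with consecutive recirculation limits}. Several
ingredients come from \cite{PartI}: the one-step recursion for $B$ (Lemma~5
there), the replacement of an unused last fiber (Lemma~11(i) there), and the plan
of reading a block structure backwards from an optimal sequence and comparing
with the greedy sequence that has the same blocks (Lemma~12 and Theorem~8 there).
Everything that we use is proved below.

In Section~\ref{sec:greedy}, we recall the greedy sequences and describe them by
a linear recursion on pairs. In Section~\ref{sec:optimal}, we use this recursion
as an upper bound and deduce the theorem. Section~\ref{sec:conclusion} concludes
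the paper, and the two appendices contain the short proofs of our two lemmas.

\section{The Greedy Constructions}\label{sec:greedy}

Take $M=6$ and $k=2$, and split the fibers into a block of four and a block of
two. In the first block, give each new fiber the smallest delay that the earlier
fibers cannot provide with one recirculation. This yields $1,2,3,4$. In the
second block, do the same with two recirculations. As $B((1,2,3,4);2)=7$ and
$B((1,2,3,4,8);2)=12$, the result is $(1,2,3,4,8,13)$, whose maximum
representable integer is $17$.

The general definition in \cite{PartI} is as follows. Let $n_1,\ldots,n_k$ be
positive integers with $n_1\ge2$ and sum $M$, and put $s_0=0$ and
$s_i=n_1+\cdots+n_i$. The greedy sequence $\gbf_1^M$ with these block lengths is
given by
\begin{equation}\label{eq:greedy-blocks}
g_{s_i+j}=B(\gbf_1^{s_i+j-1};i+1)+1,
\quad\text{for } 0\le i\le k-1 \text{ and } 1\le j\le n_{i+1},
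\end{equation}
and $\Gcal_{M,k}$ is the set of all such sequences. Since $B$ never exceeds the
sum of the delays, $\Gcal_{M,k}\subseteq\Acal_M$.

We record the blocks by the set $S=\{s_1,\ldots,s_k\}$ of their last indices. The
sets that arise are exactly those with
\begin{equation}\label{eq:S}
S\subseteq\{2,3,\ldots,M\},\qquad |S|=k,\qquad M\in S.
\end{equation}
With $k_m=|S\cap\{1,\ldots,m\}|$, the rule (\ref{eq:greedy-blocks}) reads
\begin{equation}\label{eq:greedy}
g_m=B(\gbf_1^{m-1};k_{m-1}+1)+1,\quad\text{for } 1\le m\le M.
\end{equation}
The next theorem solves this recursion.

\begin{theorem}\label{thm:greedy}
Let $1\le k\le M-1$, let $S$ satisfy (\ref{eq:S}), and let $\gbf_1^M$ be the
greedy sequence of $S$. Define $(X_0,Y_0)=(1,1)$ and, for $1\le m\le M$,
\begin{equation}\label{eq:XY}
(X_m,Y_m)=
\begin{cases}
(X_{m-1}+Y_{m-1},\ 2Y_{m-1}), & \text{if } m\in S,\\
(X_{m-1},\ X_{m-1}+Y_{m-1}), & \text{if } m\notin S.
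\end{cases}
\end{equation}
Then $g_m=Y_{m-1}$ for $1\le m\le M$, and $B(\gbf_1^M;k)+1=X_M$. Moreover,
$\gbf_1^M\in\Bcal_M$.
\end{theorem}

The proof uses one lemma, which describes the effect of adding a fiber. For
$\dbf_1^M\in\Acal_M$, write
\[
c_m(i)=B(\dbf_1^m;i)+1,\quad\text{for } 0\le m\le M \text{ and } i\ge0.
\]
Directly from (\ref{eq:B}), we have
\begin{equation}\label{eq:facts}
c_0(i)=c_m(0)=1\quad\text{and}\quad c_m(i)\le c_m(i+1)\le D_m+1=c_m(m).
\end{equation}
We call fiber $m$ \emph{active at level $i$} if $i\ge1$ and $d_m\le c_{m-1}(i)$.
By (\ref{eq:facts}), a fiber that is active at level $i$ is also active at level
$i+1$.

\begin{lemma}\label{lem:step}
For $\dbf_1^M\in\Acal_M$, $1\le m\le M$, and $i\ge0$,
\[
c_m(i)=
\begin{cases}
d_m+c_{m-1}(i-1), & \text{if fiber $m$ is active at level $i$},\\
c_{m-1}(i), & \text{otherwise}.
\end{cases}
\]
\end{lemma}

\bproof
The proof is given in Appendix~\ref{app:step}.
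\eproof

\bproof \textbf{(Proof of Theorem~\ref{thm:greedy})}
As $1\notin S$, we have $(X_1,Y_1)=(1,2)$. Both maps in (\ref{eq:XY}) preserve
the inequalities $0<X<Y$, so $0<X_m<Y_m$ for all $m\ge1$.

Let $c_m(i)$ refer to the sequence $\gbf_1^M$. We show by induction on $m$ that
\begin{equation}\label{eq:invariant}
\big(c_m(k_m),\,c_m(k_m+1)\big)=(X_m,Y_m).
\end{equation}
For $m=0$, both sides are $(1,1)$. Assume (\ref{eq:invariant}) for $m-1$, and put
$i=k_{m-1}$. By (\ref{eq:greedy}),
\[
g_m=c_{m-1}(i+1)=Y_{m-1},
\]
so fiber $m$ is active at levels $i+1$ and $i+2$. It is not active at level $i$:
if $m=1$ then $i=0$, and if $m\ge2$ then $g_m=Y_{m-1}>X_{m-1}=c_{m-1}(i)$.
Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{eq:triple}
\big(c_m(i),\,c_m(i+1),\,c_m(i+2)\big)
=\big(X_{m-1},\ X_{m-1}+Y_{m-1},\ 2Y_{m-1}\big).
\end{equation}
The first two entries give (\ref{eq:invariant}) when $m\notin S$, and the last
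two give it when $m\in S$. This completes the induction. Taking $m=M$ yields
$B(\gbf_1^M;k)+1=X_M$.

Finally, $0<X_{m-1}\le Y_{m-1}$ and (\ref{eq:XY}) show that
$Y_{m-1}\le Y_m\le2Y_{m-1}$. Together with $Y_0=1$, this says that
$\gbf_1^M\in\Bcal_M$.
\eproof

We remark that the explicit formulas of \cite[Theorem~2]{PartI} can now be read
off, although we will not need them. Put $\sigma_i=g_{s_1}+\cdots+g_{s_i}$, with
$\sigma_0=0$. The first coordinate in (\ref{eq:XY}) grows by $g_m$ when $m\in S$
and is otherwise unchanged, so $X_{m-1}=\sigma_i+1$ for $s_i<m\le s_{i+1}$. For
$1\le j\le n_{i+1}$, the second coordinate then gives $g_j=j$ if $i=0$, and
$g_{s_i+j}=2g_{s_i}+(j-1)(\sigma_i+1)$ if $1\le i\le k-1$. In both cases, the
middle entry of (\ref{eq:triple}) gives
$B(\gbf_1^{s_i+j};i+1)=g_{s_i+j}+\sigma_i$.

\section{Every Optimal Construction Is Greedy}\label{sec:optimal}

We now come to the main theorem of \cite{PartI}. The theorem covers linear
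compressors and decompressors, and its corollary covers 2-to-1 FIFO multiplexers.

\begin{theorem}\label{thm:main}
Let $1\le k\le M-1$. Every sequence that maximizes $B(\,\cdot\,;k)$ over
$\Acal_M$ belongs to $\Gcal_{M,k}$.
\end{theorem}

\begin{corollary}\label{cor:mux}
Let $1\le k\le M-1$. Every sequence that maximizes $B(\,\cdot\,;k)$ over
$\Bcal_M$ belongs to $\Gcal_{M,k}$.
\end{corollary}

\bproof
The finite set $\Acal_M$ has an optimal sequence, which lies in $\Bcal_M$ by
Theorems~\ref{thm:main} and~\ref{thm:greedy}. As $\Bcal_M\subseteq\Acal_M$, the
maxima over the two sets are equal. A sequence that is optimal over $\Bcal_M$ is
thus optimal over $\Acal_M$, and Theorem~\ref{thm:main} applies to it.
\eproof

To prove Theorem~\ref{thm:main}, we attach a set $S$ to each
$\dbf_1^M\in\Acal_M$ by unwinding Lemma~\ref{lem:step} from $c_M(k)$. Put $k_M=k$
and, for $m=M,M-1,\ldots,1$,
\begin{equation}\label{eq:levels}
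k_{m-1}=
\begin{cases}
k_m-1, & \text{if fiber $m$ is active at level $k_m$},\\
k_m, & \text{otherwise}.
\end{cases}
\end{equation}
Let $S$ be the set of those $m$ for which the first case occurs.

\begin{lemma}\label{lem:levels}
Let $1\le k\le M-1$, and let $\dbf_1^M$ be optimal over $\Acal_M$. Then the set
$S$ defined by (\ref{eq:levels}) satisfies (\ref{eq:S}).
\end{lemma}

\bproof
The proof is given in Appendix~\ref{app:levels}.
\eproof

\bproof \textbf{(Proof of Theorem~\ref{thm:main})}
Let $\dbf_1^M$ be optimal over $\Acal_M$, and let $c_m(i)$, $k_m$, and $S$ refer
to this sequence. By Lemma~\ref{lem:levels}, $S$ has a greedy sequence
$\gbf_1^M\in\Gcal_{M,k}$. We show that $\dbf_1^M=\gbf_1^M$ by comparing the pairs
$(X_m,Y_m)$ in (\ref{eq:XY}) with
\[
(x_m,y_m)=\big(c_m(k_m),\,c_m(k_m+1)\big).
\]

If $m\in S$, then $k_m=k_{m-1}+1$, and fiber $m$ is active at levels $k_m$ and
$k_m+1$. In particular, $d_m\le c_{m-1}(k_m)=y_{m-1}$. If $m\notin S$, then
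$k_m=k_{m-1}$, fiber $m$ is not active at level $k_m$, and it is active at level
$k_m+1$ exactly when $d_m\le y_{m-1}$. Hence Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:xy}
(x_m,y_m)=
\begin{cases}
(x_{m-1}+d_m,\ y_{m-1}+d_m), & \text{if } m\in S \text{ (so that } d_m\le y_{m-1}),\\
(x_{m-1},\ x_{m-1}+d_m), & \text{if } m\notin S \text{ and } d_m\le y_{m-1},\\
(x_{m-1},\ y_{m-1}), & \text{if } m\notin S \text{ and } d_m>y_{m-1}.
\end{cases}
\end{equation}

(i) We first show that, for $1\le m\le M$,
\begin{gather}
x_m\le X_m\quad\text{and}\quad y_m\le Y_m,\label{eq:bound}\\
y_m=Y_m\quad\text{only if}\quad d_m=y_{m-1}=Y_{m-1}.\label{eq:equality}
\end{gather}
Since $(x_0,y_0)=(1,1)=(X_0,Y_0)$, we may assume inductively that
(\ref{eq:bound}) holds for $m-1$. In the first two cases of (\ref{eq:xy}), we
have $x_{m-1}\le X_{m-1}$ and $d_m\le y_{m-1}\le Y_{m-1}$. Substituting these
upper bounds turns the right side of (\ref{eq:xy}) into that of (\ref{eq:XY}),
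which proves (\ref{eq:bound}). As $d_m$ is a summand of $y_m$, the equality
$y_m=Y_m$ forces $d_m=Y_{m-1}$, which proves (\ref{eq:equality}). In the third
case, $x_m\le X_{m-1}=X_m$ and $y_m\le Y_{m-1}<Y_m$, so both claims hold again.

(ii) We now use optimality. From $M\in S$, Theorem~\ref{thm:greedy}, and
$\gbf_1^M\in\Acal_M$, we obtain
\[
X_{M-1}+Y_{M-1}=X_M=B(\gbf_1^M;k)+1\le B(\dbf_1^M;k)+1=x_M=x_{M-1}+d_M.
\]
But $x_{M-1}\le X_{M-1}$ and $d_M\le y_{M-1}\le Y_{M-1}$, so
$d_M=y_{M-1}=Y_{M-1}$. Applying (\ref{eq:equality}) for $m=M-1,M-2,\ldots,1$ in
turn, we find that $d_m=Y_{m-1}=g_m$ for every $m$.
\eproof

Part (i) uses neither optimality nor any ordering of the delays.
Table~\ref{tab:example} illustrates it for $k=2$ and the unsorted sequence
$(1,2,4,3,6,10)\in\Acal_6$, for which $S=\{4,6\}$. Here $d_3>g_3$, so the delays
themselves are not bounded by the greedy delays, but the pairs still satisfy
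(\ref{eq:bound}). The loss at $m=3$ is never recovered, and in the end
$B(\dbf_1^6;2)=13<17=B(\gbf_1^6;2)$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|c|}
\hline
$m$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
$k_m$ & 0 & 0 & 0 & 0 & 1 & 1 & 2\\ \hline\hline
$d_m$ & & 1 & 2 & 4 & 3 & 6 & 10\\ \hline
$(x_m,y_m)$ & $(1,1)$ & $(1,2)$ & $(1,3)$ & $(1,3)$ & $(4,6)$ & $(4,10)$ & $(14,20)$\\ \hline\hline
$g_m$ & & 1 & 2 & 3 & 4 & 8 & 13\\ \hline
$(X_m,Y_m)$ & $(1,1)$ & $(1,2)$ & $(1,3)$ & $(1,4)$ & $(5,8)$ & $(5,13)$ & $(18,26)$\\ \hline
\end{tabular}
\vspace{0.1in}
\caption{An unsorted sequence and the greedy sequence with the same set
$S=\{4,6\}$, for $M=6$ and $k=2$.}
\label{tab:example}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have given a short proof of the theorem of Cheng \emph{et al.} that, for
$1\le k\le M-1$, all delay sequences that are optimal over $\Acal_M$ or $\Bcal_M$
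are greedy. The proof compares the recursion (\ref{eq:xy}), which holds for every
admissible sequence, with the linear recursion (\ref{eq:XY}), which is its case
$d_m=y_{m-1}$. The monotonicity of optimal sequences, which was the hardest step
of the original argument, now follows at the end from
$\Gcal_{M,k}\subseteq\Bcal_M$.

\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

For $0\le t\le D_m$, let $w_m(t)$ be the number of ones in the $\Ccal$-transform
of $t$ with respect to $\dbf_1^m$ (so $w_0(0)=0$). For $t>D_m$, let
$w_m(t)=\infty$. By (\ref{eq:B}), $c_m(i)$ is the least $t\ge0$ with $w_m(t)>i$.
From (\ref{eq:C}),
\[
w_m(t)=
\begin{cases}
w_{m-1}(t), & \text{if } t<d_m,\\
1+w_{m-1}(t-d_m), & \text{if } t\ge d_m.
\end{cases}
\]
In the first line, both sides are finite because $d_m\le D_{m-1}+1$. In the
second line, both sides are infinite exactly when $t>D_m$.

For $i=0$, the lemma says that $c_m(0)=c_{m-1}(0)$, which holds by
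(\ref{eq:facts}). Let $i\ge1$. If $d_m>c_{m-1}(i)$, the first line shows that the
least $t$ with $w_m(t)>i$ is $c_{m-1}(i)$. If $d_m\le c_{m-1}(i)$, the first line
shows that there is no such $t$ below $d_m$, and the second line shows that the
least one is $d_m+c_{m-1}(i-1)$.

\section{Proof of Lemma~\ref{lem:levels}}\label{app:levels}

No fiber is active at level $0$, so $0\le k_0\le k_1\le\cdots\le k_M$. We claim
that $k_m\le m-1$ for $m=M,M-1,\ldots,1$. For $m=M$, this is the assumption on
$k$. Suppose that it holds for some $m\ge2$. If $k_m\le m-2$, then also
$k_{m-1}\le m-2$. If $k_m=m-1$, then $d_m\le D_{m-1}+1=c_{m-1}(k_m)$ by
(\ref{eq:facts}), so fiber $m$ is active at level $k_m$ and $k_{m-1}=m-2$. This
proves the claim. Hence $k_0=k_1=0$, which gives $1\notin S$ and
$|S|=k_M-k_0=k$.

Suppose that $M\notin S$. Then $c_M(k)=c_{M-1}(k)$ by Lemma~\ref{lem:step}.
Replace $d_M$ by $c_{M-1}(k)$. The new sequence lies in $\Acal_M$ by
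(\ref{eq:facts}), and its last fiber is active at level $k$. By
Lemma~\ref{lem:step}, the replacement raises $c_M(k)$ to
$c_{M-1}(k)+c_{M-1}(k-1)$, which contradicts optimality. Therefore $M\in S$.

\end{document}
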